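# Singular Points and the Global Behaviour of a Gradient Flow for Equality Constrained Optimization Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines where almost every trajectory of the gradient flow of Wang, Yang and Teo ends, for smooth problems in general position with $n$ variables and a proper constraint map having $m<n$ components. Besides local minimizers of the problem and of the infeasibility, certain saddle points of the infeasibility attract open sets. We characterize them; all have Morse index $n-m$.

For $m=1$ and $n=3$ or $n\ge5$, this gives a topological criterion. A compact connected feasible hypersurface has a proper Morse defining function that makes the flow almost globally convergent, for all objectives in general position, if and only if both of its sides are simply connected. For $m\ge2$, an open and dense set of proper constraint maps admits linear objectives for which an open set of trajectories meets a rank deficient point in finite time and continues non-uniquely. We also treat the linearly implicit discretization for $m=1$, and a rescaled flow that avoids the saddles and the breakdown.

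## 1 Introduction

An equality constrained optimization problem can be approached through an ordinary differential equation with two terms. One decreases the objective along the level sets of the constraints, and the other restores feasibility. Such equations go back to Tanabe [15] and to Evtushenko and Zhadan [5]. Wang, Yang and Teo [18] took the second term to be the gradient of the squared constraint violation. Equations of this kind are now known as null space flows [6] or landing flows [1, 7, 12]. Their connections with sequential quadratic programming are described in [8].

The attraction of these methods is that the starting point need not be feasible. However, the vector field is singular wherever the constraint Jacobian loses rank, and a proper constraint map with fewer components than variables always has such points. The treatment of singular points is one of the issues raised in [18], where local convergence is proved and global convergence is reported from experiments. Later analyses assume full rank on the region explored (cf., for example, [12]) or use the special structure of orthogonality constraints [7].

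One might expect singular points to be harmless for almost every start. They typically form a set of codimension at least two, and smooth gradient methods avoid strict saddles almost surely [10]. In this paper we show that the expectation is wrong, and we determine what happens instead.

- Theorems 3.1 and 3.2 list the ends of almost all trajectories for problems in general position. An infeasible saddle attracts an open set exactly when its index is $n-m$ and its Hessian is negative definite on the common null space of the objective and constraint gradients.
- Theorem 4.1 concerns one constraint. It shows that topology decides whether a reformulation of the constraint can remove the infeasible limits. For a torus in $\mathbb R^3$, no proper Morse defining function does so.
- Theorems 5.1 and 5.2 concern two or more constraints. For a generic proper constraint map and suitable objectives, the initial value problem has non-unique solutions for an open set of starting points.
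- Theorem 6.1 shows that, for one constraint and splitting parameter $\theta>1/2$, the discretization in [18] has additional infeasible limits, however small the time step.

Failures at singular points are known for line search Newton and interior point iterations [4, 16]. Those examples concern the Newton direction and its step length. Here the failure occurs in an exact flow along which the infeasibility decreases, and it is caused by the objective. Our main tool is a polar blow-up followed by invariant manifold theory. This combination is used in [2] for degenerate saddles of unconstrained gradient flows. Section 5 also uses the idea of pole assignment from control theory [19].

## 2 The flow near a singular point

Consider the problem
$$\text{minimize } f(x)\quad\text{subject to } g(x)=0,\tag{1}$$
where $f:\mathbb R^n\to\mathbb R$ and $g:\mathbb R^n\to\mathbb R^m$ are $C^\infty$ and $d:=n-m\ge1$. Subscripts $x$ denote derivatives. Put
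$$M=g^{-1}(0),\qquad V=\tfrac12|g|^2,\qquad \Sigma=\{x:\operatorname{rank}g_x(x)<m\}.$$
Outside $\Sigma$ the matrix $G=g_xg_x^\top$ is invertible, and $Q=I-g_x^\top G^{-1}g_x$ projects onto $\ker g_x$. For $\tau>0$, the flow of [18, (13)] is
$$\dot x=-\Phi(x),\qquad \Phi=f_x+g_x^\top u^0=Qf_x+\tau V_x,\tag{2}$$
with the multiplier $u^0=\tau g-G^{-1}g_xf_x$. Since $QV_x=0$,
$$\dot V=-\tau|V_x|^2.\tag{3}$$

A *trajectory* is a maximal forward solution in $\mathbb R^n\setminus\Sigma$. The *basin* of $p$ is the set of starting points whose trajectories tend to $p$, in finite or infinite time. A *null set* is a set of Lebesgue measure zero.

Suppose that $g_x(p)$ has rank $m-1$. Multiplying $g$ by an orthogonal matrix does not change (2), so we may write $g=(\hat g,g_m)$ with $(g_m)_x(p)=0$. Then $\hat g$ is a submersion near $p$; it is absent when $m=1$. Let $K=\ker g_x(p)$, which has dimension $d+1$, and let $P$ be the orthogonal projector onto $K$.

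Choose linear isometries $U(x):K\to\ker\hat g_x(x)$, smooth in $x$, with $U(p)$ the inclusion. Define
$$z=\hat g-\hat g(p),\qquad a=U^\top(g_m)_x,\qquad c=U^\top f_x,$$
$$H=a_xU,\qquad b=-\tau a_xV_x,\qquad Z=-\tau\hat g_xV_x.$$
At $p$ we have $a_x=P(g_m)_{xx}$, so $H(p)$ is a symmetric operator on $K$. We call $p$ a *fold* if $H(p)$ is nonsingular. In that case $(z,a)$ are coordinates near $p$, and $\Sigma=\{a=0\}$ there.

Write $Q_a=I-aa^\top/|a|^2$. Then $Qf_x=UQ_ac$, and (2) becomes
$$\dot z=Z,\qquad \dot a=w:=b-HQ_ac.$$
Put $a=r\omega$, with $\omega$ in the unit sphere $\Omega$ of $K$, and introduce a new time $s$ by $dt=r\,ds$. We obtain
$$z'=rZ,\qquad r'=r\langle\omega,w\rangle,\qquad \omega'=Q_\omega w,\qquad w=b-HQ_\omega c.\tag{4}$$
This system is smooth for $(z,r)$ near $0$, including $r\le0$. Since $r'/r$ is bounded, $s\to\infty$ along any trajectory that tends to a point of $\Sigma$ near $p$.

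We use three standard facts.

**(F1)** If an equilibrium of a $C^1$ vector field has an eigenvalue with positive real part, then the points whose orbits converge to it form a null set. This follows from the centre-stable manifold theorem [14, Theorem III.7].

**(F2)** Let $L$ be the limit set of a precompact forward orbit, and let $\Lambda\subset L$ be closed and invariant. Suppose a continuous function on $L$ takes finitely many values on $\Lambda$ and strictly decreases along the orbits in $L\setminus\Lambda$. Then $L=\Lambda$. This is [3, Proposition 6.4], applied to the chain transitive set $L$.

**(F3)** Suppose no eigenvalue at an equilibrium of a smooth vector field has positive real part. Then there are a local $C^3$ centre manifold and a $C^1$ submersion $\Pi$, retracting a neighbourhood onto it, that commutes with the flow. As long as the image of an orbit stays near the equilibrium, the distance between the orbit and its image decays at a uniform exponential rate. This is the reduction theorem of [13, Chapter 5].

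## 3 Infeasible stationary points

Let $p$ be an *infeasible stationary point*, that is, $g(p)\ne0$ and $V_x(p)=0$. Then $p\in\Sigma$. Assume that $p$ is a fold. We can choose the orthogonal matrix above so that $g(p)=(0,\dots,0,\gamma)$ with $\gamma>0$. In statements about $p$, the symbols $c$ and $H$ denote values at $p$. The Hessian $B=V_{xx}(p)$ satisfies
$$PB=\gamma a_x(p),\qquad PB|_K=\gamma H.$$
We assume that
$$\det B\ne0,\qquad \langle c,H^{-1}c\rangle\ne0.\tag{5}$$

The space
$$E=K\cap c^\perp=\ker g_x(p)\cap f_x(p)^\perp$$
has dimension $d$. By (5), the restriction $B_E$ of the form $B$ to $E$ is nonsingular. Let $S$ be the Schur complement of $B_E$ in $B$, and let $\pi$ be the orthogonal projector onto $E^\perp$. Then $S$ is a nonsingular symmetric operator on $E^\perp$, and
$$Bv=S\pi v\quad\text{whenever }Bv\perp E.\tag{6}$$

The index of $B$, meaning its number of negative eigenvalues, is the sum of those of $B_E$ and $S$. We call $p$ a *trap* if $B_E$ is definite and $S$ is positive definite. Equivalently, one of the following holds:

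1. $B$ is positive definite;
2. $B$ has index $n-m$ and is negative definite on $E$.

In the second case $p$ is a strict saddle of $V$.

**Theorem 3.1** *Let $p$ be an infeasible stationary point that is a fold and satisfies (5).*

*(a) If $p$ is a trap and $c$ is not orthogonal to the eigenspace of the smallest eigenvalue of $S$, then the basin of $p$ has nonempty interior.*

*(b) Suppose $c$ is orthogonal to no eigenspace of $H$. Then the starting points that reach $p$ in finite time form a null set. If $p$ is not a trap, its whole basin is a null set.*

PROOF. Write $\hat c=c/|c|$. Steps 1 and 2 use the assumption in (b). Steps 3 and 4 do not.

*Step 1: a trajectory tending to $p$ has a limiting direction.* Its limit set $L$ for (4) is a connected subset of the invariant sphere $\{z=0,r=0\}$. On this sphere $b=0$ and $w=-HQ_\omega c$. Put
$$\xi=H^{-1}\omega,\qquad l=\langle c,\xi\rangle,\qquad q=\langle\omega,\xi\rangle,\qquad k=\langle\omega,w\rangle.$$
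On the sphere, (4) gives
$$\xi'=-Q_\omega c-k\xi,\qquad l'=-|Q_\omega c|^2-kl,\qquad q'=-2kq.\tag{7}$$

The vector $Q_\omega c$ vanishes only at $\omega=\pm\hat c$, and there $l\ne0$ and $q\ne0$ by (5). Hence $l'<0$ on the part of the sphere where $l=0$, and also on a neighbourhood of that part in the full space. Once the orbit is close to the sphere, it can therefore cross $\{l=0\}$ at most once. A point of $L$ with $l=0$ would force infinitely many crossings. So $l$ has a constant nonzero sign on $L$.

By (7),
$$(q/l^2)'=2q\,|Q_\omega c|^2/l^3.$$
We apply (F2) to $|q|/l^2$ or its negative. It follows that $L=\{\hat c\}$, $L=\{-\hat c\}$, or $L\subset\{q=0\}$.

On $\{q=0\}$ we have $\langle\xi,Q_\omega c\rangle=l$, and so
$$\Big(\frac l{|\xi|}\Big)'=-\frac1{|\xi|}\Big(|Q_\omega c|^2-\frac{l^2}{|\xi|^2}\Big)\le0.$$
Equality holds exactly when $Q_\omega c=\alpha\xi$ for some $\alpha$. Such a point is an equilibrium with $k=-\alpha$, and $\alpha\neq0$ because $\omega\ne\pm\hat c$.

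At such a point $c=\alpha(I+\mu H)\xi$ for some real $\mu$. Let $c_j\neq0$ be the components of $c$ in the eigenspaces of $H$, with distinct eigenvalues $\lambda_j$. Since no $c_j$ vanishes, $I+\mu H$ is invertible, and $q=0$ reads
$$\sum_j\frac{\lambda_j|c_j|^2}{(1+\mu\lambda_j)^2}=0.$$
The left side is a nonzero rational function of $\mu$, so there are finitely many of these equilibria. By (F2) again, $L$ is a single point.

*Step 2: the equilibria with $q=0$ are unstable.* The equation for $r$ shows that $k$ is an eigenvalue. The differential of $q$ along the sphere is nonzero, because $0\ne\xi\perp\omega$. So (7) shows that $-2k$ is also an eigenvalue. One of the two is positive. By (F1), only a null set of orbits converges to these equilibria.

*Step 3: reduction at $\omega=\sigma\hat c$, $\sigma=\pm1$.* Here $Z=0$ and $w=0$, so the equations for $z$ and $r$ have no linear part. For $\omega=\sigma\hat c+\delta$ with $\delta\in E$, we have $Q_\omega c=-\sigma|c|\delta$ to first order. The eigenvalues are thus $m$ zeros and those of $(\sigma|c|/\gamma)B_E$. Unless $\sigma B_E$ is negative definite, (F1) applies again.

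Suppose that $\sigma B_E$ is negative definite. By (F3) there is a centre manifold $\omega=\varphi(z,r)$. On it,
$$(z,r)'=rY(z,r),\qquad Y=(Z,\langle\varphi,w\rangle),\qquad Y(0)=0.$$
Let $X(z,r)$ be the point with coordinates $(z,a)=(z,r\varphi(z,r))$. Its derivative $DX(0)$ is injective, with image
$$\Gamma=\{v:a_x(p)v\in\mathbb Rc\}=\{v:Bv\perp E\}.$$
The projector $\pi$ maps $\Gamma$ isomorphically onto $E^\perp$, since $B_E$ is nonsingular.

For $r\ne0$, the field $Y$ represents (2) in the original time. By continuity,
$$DX\cdot Y=-UQ_\varphi c-\tau V_x(X)$$
for all small $(z,r)$. The vector $Q_\varphi c$ is orthogonal to $\varphi$ and vanishes at $0$. Hence the derivative of $UQ_\varphi c$ at $0$ takes values in $E$. Differentiate the last identity at $0$, apply $\pi$, and use (6). In the linear coordinates $y=\pi DX(0)(z,r)$, the field $Y$ and the function $r$ become
$$\dot y=-\tau Sy+O(|y|^2),\qquad r=\frac\sigma\gamma\langle\hat c,Sy\rangle.\tag{8}$$

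Consider an orbit of (4) that converges to this equilibrium, together with its image under $\Pi$. Along both, $\langle\omega,w\rangle\to0$, so a nonzero $r$ decays more slowly than any exponential in $s$. The two orbits approach each other exponentially. Therefore $r$ has the same sign on both.

If this sign is positive, the image is a reparametrized forward orbit of $Y$ tending to $0$. This takes infinite time for $Y$, so $\int r\,ds=\infty$ on both orbits. The original trajectory thus reaches $p$ only as $t\to\infty$. With Steps 1 and 2, this proves the first assertion of (b).

*Step 4: the reduced flow.* If $S$ has a negative eigenvalue, then by (8) and (F1) the orbits of $Y$ tending to $0$ fill a null subset of the centre manifold. Its preimage under the submersion $\Pi$ is null. So is the set of points whose orbits eventually stay in that preimage. A basin that is not null therefore requires $B_E$ to be definite and $S$ to be positive definite. This completes (b).

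For (a), choose $\sigma$ so that $\sigma B_E$ is negative definite. Let $\lambda>0$ be the smallest eigenvalue of $\tau S$. By the assumption and (8), it has a unit eigenvector $e$ with $r(e)>0$. The function $v=\exp(\lambda t)y$ satisfies
$$\dot v=-(\tau S-\lambda I)v+O(\exp(-\lambda t)|v|^2).$$
Here $\tau S-\lambda I$ is positive semidefinite and annihilates $e$. For small $\varepsilon>0$, the condition $|y(0)-\varepsilon e|<\varepsilon^2$ therefore gives $|v(t)-\varepsilon e|=O(\varepsilon^2)$ uniformly in $t\ge0$.

These orbits fill an open set, remain in $\{r>0\}$, and tend to $0$. By (F3) and Step 3, the nearby points in their preimage under $\Pi$ have $r>0$ and converge to the same equilibrium. They give an open subset of the basin of $p$. □

**Remark 3.1.** When the smallest eigenvalue of $S$ is simple, the assumptions of (a) persist under $C^2$-small perturbations of $f$ and $g$. Saddle traps of this kind exist for every $n>m$. Take $x=(z,y,\eta)\in\mathbb R^{m-1}\times\mathbb R^d\times\mathbb R$, $f=\eta$ and $g=(2z,\,1+(\eta^2-|y|^2)/2)$.

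**Example.** Consider the projection of the point $(0,0,-1)$ onto a hyperboloid of one sheet:
$$f=\tfrac12\big(x_1^2+x_2^2+(x_3+1)^2\big),\qquad g=1+q,\qquad q=x_3^2-x_1^2-x_2^2.$$
The only infeasible stationary point is the origin, which is a saddle of $V$. With $\tau=1$ and $\rho=(x_1^2+x_2^2)^{1/2}/x_3$, equation (2) gives
$$\dot\rho=\rho\Big[4g-\frac{1-\rho^2}{1+\rho^2}\Big(2+\frac1{x_3}\Big)\Big],\qquad \dot q=-4g|x|^2.$$
On the open set $\{x_3>0,\ \rho<1/2,\ q<1/50\}$ we have $x_3<1/6$. The bracket is then negative, and $-7q\le\dot q\le-4q$. So this set is forward invariant, and every trajectory in it converges to the saddle.

We now pass to the global statement. We say that (1) is in *general position* if:

- $g_x$ has full rank on $M$, and $f|_M$ is a Morse function;
- every infeasible stationary point is a fold satisfying (5), at which $c$ is orthogonal to no eigenspace of $H$ or of $S$.

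**Remark 3.2.** These conditions hold for a residual set of pairs $(f,g)$, by Thom's transversality theorem. The first is standard. For the second, the 2-jets with $g\neq0$ and $g_x^\top g=0$ form a manifold of codimension $n$. The excluded jets form a semialgebraic subset with empty interior, because the rank can be raised to $m-1$ and then $B$ and $f_x$ can be varied freely. They therefore have codimension greater than $n$.

**Theorem 3.2** *Let $g$ be proper and let (1) be in general position. For almost every starting point, the trajectory of (2) does one of the following.*

1. *It converges to a strict local minimizer of (1) as $t\to\infty$.*
2. *It converges to a trap as $t\to\infty$.*
3. *It reaches, in finite time, a point of $\Sigma$ at which $V_x\ne0$.*

*Every local minimizer and every trap has a basin with nonempty interior. The third case cannot occur when $m=1$.*

PROOF. By (3) and properness, each trajectory is bounded, and so is its speed. A trajectory with finite lifetime therefore tends to a point of $\Sigma$. The infeasible stationary points are isolated, hence countable. By Theorem 3.1(b), only a null set of starting points reaches one of them in finite time. This leaves case 3, which is impossible for $m=1$ because then $V_x=0$ on $\Sigma$.

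If the lifetime is infinite, then $|V_x|^2$ is integrable and uniformly continuous in $t$, so $V_x\to0$. The limit set is connected. It is thus an infeasible stationary point or a subset of $M$. The first possibility is covered by Theorem 3.1(b).

Near $M$, the quantity $|V_x|^2$ is bounded above and below by positive multiples of $V$. So in the second possibility $V_x$ decays exponentially. From
$$\dot f=-|Qf_x|^2-\tau\langle f_x,V_x\rangle$$
we get $Qf_x\to0$ in the same way. The trajectory then converges to one of the finitely many critical points of $f|_M$.

On the invariant manifold $M$, (2) is the gradient flow of $f|_M$. The remaining eigenvalues at a critical point are those of $-\tau G$. Hence local minimizers are asymptotically stable, and (F1) applies to the other critical points. The assertion about traps is Theorem 3.1(a). □

## 4 Problems with one constraint

The same feasible set can be described by many constraint functions. We now ask whether a good choice can eliminate the traps.

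Let $M\subset\mathbb R^n$ be a compact connected smooth hypersurface without boundary. Call $g$ *admissible* if it is a proper Morse function having $M$ as a regular zero level. At a critical point $p$ of $g$ we have
$$c=f_x(p),\qquad B=g(p)g_{xx}(p),\qquad S=\frac{|c|^2}{\langle c,B^{-1}c\rangle}.$$
Thus $p$ is a trap exactly when
$$B\text{ has index }0\text{ or }n-1,\qquad\text{and}\qquad\langle c,B^{-1}c\rangle>0.\tag{9}$$
The eigenspace condition in Theorem 3.1(a) is automatic, because $E^\perp=\mathbb Rc$.

**Theorem 4.1** *Let $n\ge3$ and $\tau>0$.*

*(a) Suppose that a component of $\mathbb R^n\setminus M$ is not simply connected. Then every admissible $g$ has a nonempty open cone of linear objectives for which an open set of trajectories converges to an infeasible point.*

*(b) Suppose that both components are simply connected and $n\ne4$. Then there is an admissible $g$ such that, for every $f$ putting (1) in general position, almost every trajectory converges to a strict local minimizer.*

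PROOF. Let $W_0$ and $W_1$ be the closures of the bounded and unbounded components. A critical point at which $B$ has index $j$ has index $n-j$ for $-|g|$. The indices in (9) correspond to the indices $n$ and $1$ of $-|g|$.

(a) If $-|g|$ has a critical point of index $1$, then $B$ has one positive eigenvalue there. So (9) holds for a nonempty open cone of vectors $c$, and Theorem 3.1(a) applies. Suppose there is no such point. We show that both $W_i$ are simply connected, which is a contradiction.

The function $-|g|$ gives a handle decomposition of $W_0$ with no 1-handles. As $W_0$ is connected, it has exactly one 0-handle, and so it is simply connected.

Next choose a regular value $R$ of $|g|$ so large that $N=\{|g|\ge R\}$ lies outside a ball containing $W_0$. The manifold $W_1$ is obtained from $N$ by attaching finitely many handles, none of index $1$. Since $W_1$ is connected, $N$ is connected and there are no 0-handles. Hence $\pi_1(N)\to\pi_1(W_1)$ is onto. This map factors through the fundamental group of the exterior of the ball, which is trivial for $n\ge3$.

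(b) Remove a small round ball from the interior of $W_0$, and the exterior of a large round ball from $W_1$. This gives two compact simply connected cobordisms $C_0$, $C_1$ from a sphere to $M$. We claim that each has a handle decomposition, starting from the sphere, with no handles of index $0$, $1$ or $n$.

For $n\ge5$ we use Wall's theorem [17]: if a compact connected $n$-dimensional cobordism is $j$-connected relative to its initial boundary and $j\le n-4$, then it has a decomposition with no handles of index at most $j$. We take $j=1$. Since $C_i$ is connected and $M\neq\emptyset$, any $n$-handles can then be cancelled against $(n-1)$-handles [11, §8].

For $n=3$, the Mayer–Vietoris sequence gives $H_1(M)=0$, so $M$ is a sphere. By Alexander's theorem, a smooth 2-sphere in $S^3$ bounds a ball on each side. Both $C_i$ are then products, and the claim follows.

Realize these decompositions by Morse functions $\psi_i:C_i\to[-1,0]$, equal to $-1$ on the sphere and $0$ on $M$. Extend $\psi_0$ over the small ball with a single nondegenerate minimum. Extend $\psi_1$ outside the large ball, without critical points, so that it tends to $-\infty$. Put $g=\psi_0$ on $W_0$ and $g=-\psi_1$ on $W_1$.

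After the usual smoothing in collars, which creates no critical points, $g$ is admissible. The function $-|g|$ has no critical point of index $1$ or $n$. By (9) there is no trap for any objective, and Theorem 3.2 gives the result. □

**Remark 4.1.** Since $H_1(M)\cong H_1(W_0)\oplus H_1(W_1)$, part (a) applies whenever $H_1(M)\ne0$. In particular, it applies to every closed connected surface in $\mathbb R^3$ other than a sphere. The feasible set in Test 1 of [18], where convergence was observed from very distant starting points, is a sphere.

## 5 Problems with several constraints

When $m\ge2$, a fold need not be stationary for $V$. We show that the third case of Theorem 3.2 then occurs on open sets, whatever the signature of $H$ and however large the codimension $d+1$ of $\Sigma$.

Call a fold $p$ *controllable* if, at $p$, the vectors $b,Hb,\dots,H^db$ span $K$. Equivalently, $H$ has simple eigenvalues and $b$ has a nonzero component along each eigenvector. This condition does not involve $f$ or the value of $\tau$. It implies $V_x(p)\ne0$.

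**Theorem 5.1** *Let $p$ be a controllable fold and let $\tau>0$. There is a nonempty open set $\mathcal C\subset\mathbb R^n$ such that, whenever $f_x(p)\in\mathcal C$, all trajectories from some nonempty open set have the following properties.*

1. *They reach a point of $\Sigma$ with $V_x\ne0$ in finite time.*
2. *The multiplier satisfies $|u^0|\to\infty$ at that time.*
3. *Each has a continuum of Lipschitz continuations that satisfy (2) except at that one instant.*

PROOF. We first construct $c\in K$ for which (4) has an equilibrium over $p$ that is attracting in both $r$ and $\omega$.

Work in an orthonormal eigenbasis of $H$. Let $\lambda_0,\dots,\lambda_d$ be the eigenvalues and $\chi$ the characteristic polynomial. For $a\in K$ put
$$v=H^{-1}(a+b),\qquad \rho_i(a)=a_i(a_i-v_i)=-\frac{b_i}{\lambda_i}a_i+O(a_i^2).$$
Since every $b_i\neq0$, the map $a\mapsto\rho(a)$ is a local diffeomorphism at $0$. For small $\varepsilon,\delta$, define a polynomial $N$ and a vector $a=a(\varepsilon,\delta)$ by
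$$N(\zeta)=\varepsilon(\zeta+2)^{d-1}(1+\delta\zeta),\qquad \rho_i(a)=\frac{N(\lambda_i)}{\chi'(\lambda_i)}.$$
Partial fractions give
$$\sum_i\frac{\rho_i}{\zeta-\lambda_i}=\frac{N(\zeta)}{\chi(\zeta)},\qquad \sum_i\rho_i=\varepsilon\delta.\tag{10}$$

We have $a=\varepsilon\tilde a(\varepsilon,\delta)$ with $\tilde a$ smooth. Also $\tilde a(0,0)\ne0$, because $(\zeta+2)^{d-1}$ cannot vanish at all the $\lambda_i$. By the implicit function theorem, for small $\varepsilon>0$ the equation $\delta=\varepsilon|\tilde a(\varepsilon,\delta)|^2$ has a solution $\delta\in(0,1)$. Fix these values.

Then $\sum_i\rho_i=|a|^2$, which says that $\langle a,v\rangle=0$. Set $c=a+v$. It follows that $Q_ac=v$ and
$$w=b-Hv=-a.$$
So $\omega^*=a/|a|$ is an equilibrium on the sphere over $p$. Its eigenvalue in the $r$ direction is $-|a|$.

To find the other eigenvalues, regard $w=b-Hc+\langle c,a\rangle Ha/|a|^2$ as a function of $a$, with $b,c,H$ fixed. Its Jacobian at the chosen point is
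$$J=H+\frac{Ha\,(v-a)^\top}{|a|^2},\qquad Ja=0.$$
The determinant formula for a rank one update, the identity $\langle a,v-a\rangle=-|a|^2$, and (10) give
$$\det(\zeta I-J)=\chi(\zeta)\Big[1+\frac1{|a|^2}\sum_i\frac{\lambda_i\rho_i}{\zeta-\lambda_i}\Big]=\frac{\zeta N(\zeta)}{|a|^2}.$$

The linearization of $\omega'=Q_\omega w$ at $\omega^*$ is $|a|(Q_aJ+I)$ on $a^\perp$. Since $Ja=0$, its eigenvalues are $|a|(\zeta+1)$, where $\zeta$ runs over the roots of $N$. Every such root is $-2$ or $-1/\delta$, so all these eigenvalues are negative.

The equilibrium, the signs of the real parts of these eigenvalues, and the inequality $\langle c,\omega^*\rangle>0$ all persist when $c$ varies in a small open set. Let $\mathcal C$ be the preimage of that set under $P$.

Now let $f_x(p)\in\mathcal C$. By the implicit function theorem, (4) has equilibria $(z,0,\omega^*(z))$ for small $z$. In a chart of the sphere, $y=(r,\omega-\omega^*(z))$ satisfies
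$$y'=A(z)y+O(|y|^2),\qquad z'=O(|y|),$$
where every eigenvalue of $A(0)$ has negative real part. A quadratic Lyapunov function for $A(0)$ shows that every orbit starting close enough converges exponentially to one of these equilibria.

For such an orbit with $r>0$, the time $\int r\,ds$ is finite, which proves 1. The last component of $G^{-1}g_xf_x$ is $\langle c,\omega\rangle/r$, which proves 2.

Finally, on $\{r=0\}$ the vector $w$ is even in $\omega$. Hence $(z,0,-\omega^*(z))$ is also an equilibrium, and its $d+1$ eigenvalues in the $(r,\omega)$ directions have the opposite signs. Its unstable manifold has dimension $d+1$ and is transverse to $\{r=0\}$. It contains a $d$-parameter family of orbits with $r>0$. In the time $t$, each of them leaves the point of $\Sigma$ with coordinate $z$ at a finite instant. Each can be joined to the incoming trajectory, which proves 3. □

**Theorem 5.2** *Let $2\le m<n$. Among the proper smooth maps $g:\mathbb R^n\to\mathbb R^m$, those having a controllable fold form an open and dense set in the Whitney $C^\infty$ topology. For each of them, the conclusions of Theorem 5.1 hold for a nonempty open set of linear objectives.*

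PROOF. At a fold the map $a$ is a submersion, so a $C^2$-small perturbation of $g$ has a fold nearby. Controllability is an open condition on $H$ and $b$. This gives openness.

Every proper $g$ has a singular point $p$. Otherwise, by Ehresmann's theorem, $g$ would be a fibre bundle over $\mathbb R^m$. Then $\mathbb R^n$ would be homotopy equivalent to a closed manifold of dimension $d\ge1$, which is impossible.

Arbitrarily small changes of the 2-jet of $g$ at $p$ can be realized by small compactly supported perturbations. We make three such changes.

First change $g_x(p)$ so that its rank is exactly $m-1\ge1$. Next change $g(p)$ so that $V_x(p)=g_x(p)^\top g(p)\ne0$. This vector is orthogonal to $K$. Therefore
$$H=P(g_m)_{xx}|_K\qquad\text{and}\qquad b=-\tau P(g_m)_{xx}V_x$$
depend on different blocks of $(g_m)_{xx}(p)$, and can be varied freely and independently. Finally, choose them so that $H$ has simple nonzero eigenvalues and all $b_i\ne0$. □

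## 6 The algorithm

The discretization of (2) in [18, (22)], with a constant time step $h$ and a splitting parameter $\theta$, is
$$x_{k+1}=x_k-h\,[I+\theta h\Phi_x(x_k)]^{-1}\Phi(x_k).\tag{11}$$
Algorithm GF of [18] adds a time-dependent term aimed at points where both $f_x$ and $g_x$ vanish. We study (11) without that term. The next theorem shows that the index condition in (9) is no longer needed for attraction.

**Theorem 6.1** *Let $m=1$. Let $p$ be a nondegenerate critical point of $g$ with $g(p)\ne0$ and $\langle c,B^{-1}c\rangle>0$. For every $\theta\in(1/2,1]$ and all sufficiently small $h>0$, the iterates (11) are well defined and converge to $p$ from a nonempty open set of starting points.*

PROOF. In this proof, let the columns of $U(x)$ be a smooth orthonormal basis of $f_x(x)^\perp$. The equation $V_x=rf_x+Uy$ defines coordinates $(r,y)$ near $p$, because $B$ is nonsingular. For $r\ne0$,
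$$Qf_x=\Psi(x,y/r),\qquad \Psi(x,\delta)=\frac{|\delta|^2f_x-|f_x|^2U\delta}{|f_x|^2+|\delta|^2}.$$
Note that $\Psi(x,0)=0$ and $\Psi_\delta(x,0)=-U$.

Put $y=r^2\eta$. Describe the step $\Delta=x_{k+1}-x_k$ by unknowns $(\rho,\nu)$, where
$$Dr\cdot\Delta=r\rho,\qquad Dy\cdot\Delta=r^2\nu.$$
The derivative of $y/r$ along $\Delta$ is $r(\nu-\rho\eta)$. After division by $r$, the equation $\Delta+\theta h\Phi_x\Delta=-h\Phi$ is a linear system for $(\rho,\nu)$ whose coefficients are smooth in $(r,\eta)$. At $r=0$ it reads
$$\rho B^{-1}c+\theta h\big[\tau\rho c-U(\nu-\rho\eta)\big]=-h\,[\tau c-U\eta].$$

Taking components along $c$ and $U$ gives the unique solution
$$\rho=-\frac{h\tau S}{1+\theta h\tau S},\qquad \nu=\Big(\rho-\frac1\theta\Big)\eta+\frac{\rho}{\theta h}U^\top B^{-1}c.$$
So (11) is well defined for bounded $\eta$ and small $r>0$.

Let $\kappa=1+\rho$ at $r=0$. It lies in $(0,1)$ for small $h$, since $S>0$. Taylor's formula for $r(x+\Delta)$ and $y(x+\Delta)$ shows that (11) extends smoothly to $r=0$, in the form
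$$r\mapsto\kappa r+O(r^2),\qquad \eta\mapsto\frac{\kappa-1/\theta}{\kappa^2}\,\eta+\eta_0+O(r),$$
where $\eta_0$ is a constant vector.

As $h\to0$, the coefficient of $\eta$ tends to $1-1/\theta\in(-1,0]$. For each small $h$, the extended map therefore has an attracting fixed point $(0,\eta^*)$. Near it the map preserves the sign of $r$. The part of a small neighbourhood with $r>0$ is the required open set. □

**Remark 6.1.** Let $M$ be as in Section 4, but not diffeomorphic to a sphere. Then Theorem 6.1 applies to every admissible $g$, for an open cone of linear objectives. Indeed, if $B$ were negative definite at every critical point in $W_0$, then $W_0$ would consist of a single 0-handle, and $M$ would be a sphere. So the discrete scheme can fail even for the defining functions of Theorem 4.1(b).

## 7 A modified flow

The behaviour in Sections 3 to 5 arises because the tangential term of (2) keeps its size near $\Sigma$. Multiplying by a Gram determinant is a known way to obtain a smooth field (cf., for example, [9]). We record that it also removes the saddle traps. Consider
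$$\dot x=-\big(\det G\;I-g_x^\top\operatorname{adj}(G)\,g_x\big)f_x-\tau V_x.\tag{12}$$

**Theorem 7.1** *Let $g$ be proper and let (1) be in general position. Every solution of (12) is unique and exists for all $t\ge0$. Almost every solution converges to a strict local minimizer of (1) or to an infeasible local minimizer of $V$.*

PROOF. The field is smooth. Its first term equals $-\det G\,Qf_x$ outside $\Sigma$, and it vanishes on $\Sigma$ by continuity in the matrix $g_x$. So (3) holds, and solutions are bounded and global.

The argument of Theorem 3.2 shows that every solution converges to an infeasible stationary point or to a critical point of $f|_M$. It also shows that the critical points of $f|_M$ which are not minimizers have null basins.

At an infeasible stationary point $p$, the nonnegative function $\det G$ vanishes. The first term of (12) is therefore $O(|x-p|^2)$, and the linearization is $-\tau B$. By (F1), the basin is null unless $B$ is positive definite. □

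## 8 Conclusion

We have described the ends of almost all trajectories of the flow (2), for problems in general position with a proper constraint map. Saddles of the infeasibility with index $n-m$ can attract open sets. With one constraint and $n=3$ or $n\ge5$, simple connectivity of the two sides of the feasible set decides whether some admissible constraint function avoids all infeasible limits. With several constraints, a generic proper constraint map produces finite time breakdown for an open set of objectives.

We have not settled the converse in Theorem 4.1 for $n=4$, or the behaviour of the discrete scheme for $m\ge2$. Constraints with continuous symmetries, such as the exact orthogonality constraints, typically lie outside general position and need separate arguments.
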